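# LARGE DEVIATIONS FOR RANDOM WALKS WITH STATE-DEPENDENT NOISE: REDUCIBLE KERNELS AND VANISHING TRANSITION DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove sample path large deviation principles for random walks with Lipschitz drift, driven by state-dependent Markov noise on a Polish space. No irreducibility, compactness, or lower bound on transition densities is assumed. If the kernels at different positions are equivalent, with continuous likelihood ratios, and if exponential moment bounds hold for these ratios and for the drift, the result is valid at every starting point. If the drift is bounded, the step size is constant, and the kernels have Hölder densities that vanish to finite order in the position, it is valid at almost every starting point, and exceptions do occur. In both settings the only further assumption is an exponential tightness condition on one reference chain. This condition is necessary and sufficient for the joint principle for the walk and the empirical flow of its noise.

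**Key words.** stochastic algorithms, large deviations, reducible Markov chains, vanishing transition densities

**AMS subject classifications.** 60F10, 60J05, 62L20

## 1. Introduction.

When the observations fed to a recursive algorithm are influenced by its current estimate, the algorithm is a random walk with state-dependent noise. Boué, Hernández-Hernández, and Ellis [2, Theorem 2.1] proved a large deviation principle for such walks. They take a bounded drift, a compact noise space, and transition densities bounded above and away from zero.

The last assumption makes every noise transition possible at every position of the walk. It excludes Gaussian autoregressive noise, noise that can enter a mode from which it never returns, and transitions that are switched off at certain positions. We treat all three. The second changes the form of the rate function. The third can destroy the large deviation principle, even for two noise states and analytic data, but we show that zeros of finite order do so only for a null set of starting points.

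**The model.** Let $\mathcal S$ be a Polish space, let $p(d\zeta|x,\xi)$ be a stochastic kernel on $\mathcal S$ indexed by $\mathbb R^d\times\mathcal S$, and let $b:\mathbb R^d\times\mathcal S\to\mathbb R^d$ be Borel. Throughout,
$$|b(x,\zeta)-b(y,\zeta)|\le K|x-y| .$$
Fix $Z_0=\xi_0$. Starting from $X_0^n=x$, set for $0\le j<n$
$$X^n_{j+1}=X^n_j+\frac{a^n_j}{n}\,b(X^n_j,Z_{j+1}),\qquad \mathbf P_x\{Z_{j+1}\in d\zeta\,|\,Z_0,\dots,Z_j\}=p(d\zeta|X^n_j,Z_j).$$
The gains $a_j^n$ are positive, and $a^n_{\lfloor nt\rfloor}$ converges uniformly to a continuous function $a>0$ on $[0,1]$. The model of [2] has $a_j^n=1$. Let $X^n\in\mathcal C([0,1]:\mathbb R^d)$ be the polygonal path with $X^n(j/n)=X_j^n$. We view $X^n$ as a function of $x$ and the noise path, and $\mathbf P_x$ as a law on noise paths of length $n$.

Write $\mathbb B(x,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $|B|$ for Lebesgue measure. A Borel function $g(x,\xi,\zeta)\ge0$ is *tame on* $\Delta\subset\mathbb R^d$ if there are $\theta>0$, $M<\infty$, and a Borel function $U:\mathcal S\to[0,\infty)$ such that
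$$\int e^{\theta g(x,\xi,\zeta)+U(\zeta)}\,p(d\zeta|x,\xi)\le e^{M+U(\xi)},\qquad x\in\Delta,\ \xi\in\mathcal S. \tag{1.1}$$
Bounded functions are tame. We assume one of the following two hypotheses.

**Hypothesis E** (equivalent kernels). Put $P(\xi,\cdot)=p(\cdot|0,\xi)$.

(a) $p(d\zeta|x,\xi)=e^{\ell(x,\xi,\zeta)}P(\xi,d\zeta)$, where $\ell$ is real valued, Borel, and continuous in $x$.

(b) The function $|b(x,\zeta)|/(1+|x|)$ is tame on $\mathbb R^d$. Let $W_r=\sup_{x\in\mathbb B_r}|\ell(x,\cdot,\cdot)|$. For each $r\ge1$ there is a Borel function $\Phi_r\ge0$ with $\Phi_r(u)/u\to\infty$ as $u\to\infty$ such that
$$G_r(\xi,\zeta)=W_r(\xi,\zeta)+\Phi_r(|b(0,\zeta)|)$$
is tame on $\mathbb B_r$.

**Hypothesis V** (vanishing densities). The drift $b$ is bounded, $a_j^n=1$, and $p(d\zeta|x,\xi)=\tilde p^x(\xi,\zeta)\vartheta(d\zeta)$ for a probability measure $\vartheta$ and a Borel function $\tilde p\geq 0$. For each $r\ge1$ there are $K_r<\infty$ and $\alpha\in(0,1]$ such that each function $f(x)=\tilde p^x(\xi,\zeta)$ satisfies
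$$|f(x)-f(y)|\le K_r|x-y|^\alpha\sup_{\mathbb B_r}f,\qquad x,y\in\mathbb B_r,\tag{1.2}$$
$$\big|\{y\in B: f(y)<\varepsilon\sup_Bf\}\big|\le K_r\varepsilon^\alpha|B|\quad\text{for all balls }B\subset\mathbb B_r\text{ and }\varepsilon>0.\tag{1.3}$$

Inequality (1.3) is what we mean by vanishing to finite order. Both inequalities hold if $\mathcal S$ is finite and the transition probabilities are real analytic (section 6).

Under Hypothesis V, let $\bar p(\xi,\zeta)$ be the average of $\tilde p^x(\xi,\zeta)$ over $x\in\mathbb B_1$. Put $P=\bar p\,\vartheta$ and $e^\ell=\tilde p/\bar p$, with $\ell=0$ where $\bar p=0$. Now $\ell$ can equal $-\infty$. Apply (1.3) to $B=\mathbb B_r$: on half of any ball of radius $\rho$ in $\mathbb B_r$ we have $f\ge\varepsilon(r,\rho)\sup_{\mathbb B_r}f$, with $\varepsilon(r,\rho)>0$. Hence $\bar p=0$ only if $f\equiv0$, and there is a constant $W_r$ such that
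$$0\le\sup_{\mathbb B_r}\ell\le W_r,\qquad \sup_B\ell\ge\log\varepsilon(r,\rho)\quad\text{for balls }B\subset\mathbb B_r\text{ of radius }\rho.\tag{1.4}$$
With this $W_r$ and $\Phi_r(u)=u^2$, the tameness statements in E(b) hold trivially.

In either case, let $\mathbf P^0$ be the law of the *reference chain*, which has kernel $P$ and starts at $\xi_0$. Then
$$\frac{d\mathbf P_x}{d\mathbf P^0}=\exp\sum_{j<n}\ell(X_j^n,Z_j,Z_{j+1}).\tag{1.5}$$
Put $N_n(A)=n^{-1}\sum_{j<n}1_A(Z_j)$.

**Condition T.** For all $\varepsilon>0$ and Borel sets $A_k\downarrow\emptyset$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1n\log\mathbf P^0\{N_n(A_k)\ge\varepsilon\}=-\infty .$$

Dupuis [10] obtained large deviations for recursions of this kind from assumptions on a limiting logarithmic moment generating function. Kifer [15] treats fast Markov motions under Doeblin conditions, and [3, 12] treat irreducible finite state noise in continuous time. The closest recent result is that of Hult, Lindhe, Nyquist, and Wu [13], who allow decreasing steps, an unbounded drift, and Euclidean noise. They require continuous densities, locally bounded ratios between the densities at different positions, exponential moments uniform in the previous noise state, and transitivity. Hypothesis E requires none of these four properties, and Hypothesis V also gives up the equivalence of the kernels.

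Without state dependence, weak large deviation principles for empirical measures of reducible chains are due to Jiang and Wu [14] and Daures [5] on countable spaces, and to Daures [6] for a class of densities on $\mathbb R^d$. The restriction of the rate function to ordered families of classes comes from that literature.

Several other ideas are borrowed. Our classes are the atoms of a positive operator, a notion going back to Schwartz (see [8]), and within a class we use the essential irreducibility of Wu [19]. Conditions of type T are familiar from work on the $\tau$-topology [7, 19]. The upper bound uses Csiszár's conditioning argument [4] with the entropy methods of [2, 11], and the lower bound starts from the Donsker–Varadhan change of measure. Inequality (1.3) is the $(C,\alpha)$-good property of Kleinbock and Margulis [16]. Integrating a singular quantity over the starting points of a flow with bounded compression is a device of DiPerna–Lions theory [9].

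## 2. The main theorem.

Let $m=\sum_{k\ge0}2^{-k-1}P^k(\xi_0,\cdot)$. Inclusions between subsets of $\mathcal S$ are understood up to $m$-null sets. A Borel set $F$ is *absorbing* if $P(\xi,F)=1$ for $m$-a.e. $\xi\in F$. Let $\mathcal A$ be the $\sigma$-field generated by the absorbing sets. The *classes* are the atoms of $m$ on $\mathcal A$. There are at most countably many, and they need not cover $\mathcal S$.

Write $C\preceq C'$ if every absorbing set containing $C$ contains $C'$. This is a partial order (Lemma A.1). An *itinerary* is a nondecreasing Borel map $\chi$ from a subset of $[0,1]$ of full measure to the set of classes.

For a probability measure $\gamma$ on $\mathcal S^2$ with first marginal $\mu$, put
$$H(x,\gamma)=R(\gamma\|\mu\otimes p(\cdot|x,\cdot)),\qquad H_0(\gamma)=R(\gamma\|\mu\otimes P),$$
where $R$ is relative entropy. Call $\gamma$ *balanced* if both marginals equal $\mu$ and $\mu\ll m$, and *balanced in* $C$ if also $\mu(C)=1$. We write $\gamma(f)=\int f\,d\gamma$. Define
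$$L_C(x,\beta)=\inf\{H(x,\gamma):\gamma\text{ balanced in }C,\ \gamma(b(x,\cdot))=\beta\}.$$
For absolutely continuous $\phi$ with $\phi(0)=x$, let
$$I_x(\phi)=\inf_\chi\int_0^1L_{\chi(t)}\big(\phi(t),\dot\phi(t)/a(t)\big)\,dt,$$
the infimum being over itineraries. For other $\phi$, let $I_x(\phi)=\infty$.

A *flow* is a probability measure $\Gamma=dt\,\Gamma_t(d\xi\,d\zeta)$ on $[0,1]\times\mathcal S^2$. The *empirical flow* is given by $\Gamma_t^n=\delta_{(Z_j,Z_{j+1})}$ with $j=\lfloor nt\rfloor$. A *step function* is a finite sum $\sum_i1_{I_i}(t)f_i(\xi,\zeta)$, with intervals $I_i$ and bounded Borel $f_i$. We give the space of flows the topology and the $\sigma$-field generated by the integrals of step functions. Bounded Lipschitz functions are uniform limits of step functions, so this topology is finer than the weak one.

A flow *follows* $\chi$ if $\Gamma_t$ is balanced in $\chi(t)$ for a.e. $t$. Put
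$$J_x(\phi,\Gamma)=\int_0^1H(\phi(t),\Gamma_t)\,dt$$
if $\Gamma$ follows an itinerary and
$$\phi(t)=x+\int_0^ta(s)\,\Gamma_s(b(\phi(s),\cdot))\,ds,\qquad 0\le t\le1.\tag{2.1}$$
Otherwise put $J_x=\infty$. By Lemma A.2, the integrals of $b$ in these definitions exist whenever the entropy cost is finite.

Large deviation principles have speed $n$ and are stated for measurable sets through their interiors and closures. Rate functions have compact level sets.

**THEOREM 2.1.** *Assume Hypothesis E or Hypothesis V. There is a set $\mathcal X\subset\mathbb R^d$, equal to $\mathbb R^d$ under E and of full Lebesgue measure under V, such that the following hold for $x\in\mathcal X$.*

(a) *If Condition T holds, then $X^n$ satisfies the large deviation principle with rate function $I_x$, and $Y^n=(X^n,\Gamma^n)$ satisfies it with rate function $J_x$.*

(b) *If Condition T fails, then $Y^n$ does not satisfy the large deviation principle with any rate function.*

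*Remarks.*

(1) The assumptions of [2, Theorem 2.1] imply E, and their upper bound on the density alone implies T (Proposition 6.1). Every absorbing set of positive measure then has full $\vartheta$-measure, and every $\gamma$ with equal marginals and finite cost has $\mu\ll\vartheta$. So only one class matters, and its $L_C$ is the local rate of [2], by Lemma B.2(b) there. We recover that theorem without compactness and without continuity in the noise variable.

(2) If $\mathcal S$ is finite, $b$ is bounded, $a_j^n=1$, and $p$ is real analytic in $x$, then (a) holds for almost every $x$ with no other assumption.

(3) Itineraries are needed. Let $\mathcal S=\{0,1\}$, $b=\zeta$, and $x=\xi_0=0$. Let the state $1$ be absorbing and be entered from $0$ with probability $1/2$. Then $I_0$ equals $s\log2$ at the path $(t-s)^+$ and is infinite at all other paths. The Legendre transform formula of [2] would give a finite value to every path from $0$ with slopes in $[0,1]$.

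(4) Necessity is asserted for $Y^n$ and not for $X^n$ alone; consider $b=0$. Neither hypothesis covers a transition that is forbidden on an open set of positions and allowed elsewhere. Section 6 shows that the exceptional set under V cannot be removed and that (1.3) cannot be omitted.

The theorem rests on two propositions. The first is proved in section 3, the second in sections 4 and 5. For pairs $(\phi,\Gamma)$, the word "weak" refers to the product of the uniform and weak topologies, which is separable and metrizable.

**PROPOSITION 2.2.** *Assume E or V, and T. Let $x\in\mathbb R^d$, and let $\mathcal G$ be a countable family of step functions. Suppose that $\mathbf P_x(E_n)\ge e^{-n(c+o(1))}$ along a sequence of integers. Then there are $(\phi,\Gamma)$ with $J_x(\phi,\Gamma)\le c$ and, along a subsequence, outcomes in $E_n$ at which $X^n\to\phi$ and $\Gamma^n(g)\to\Gamma(g)$ for all $g\in\mathcal G$.*

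**PROPOSITION 2.3.** *For every $x$ under E, and for almost every $x$ under V, all weakly open sets $O$ satisfy*
$$\liminf_n\frac1n\log\mathbf P_x\{Y^n\in O\}\ge-\inf_OJ_x .$$

*Proof of Theorem* 2.1. (a) Take $x$ as in Proposition 2.3 and let $\mathcal K_c=\{J_x\le c\}$.

*Level sets.* By Proposition 2.3 and Lemma A.2(a), the paths in $\mathcal K_c$ are uniformly bounded. By Lemma A.2(b) and convexity, $H_0$ is bounded on the balanced measures $\int\Gamma_t\,dt$ arising from $\mathcal K_c$. Lemmas A.4(b) and A.3(b) show that our topology agrees with the weak one on $\mathcal K_c$.

Given $y_k\in\mathcal K_c$, choose $n_k\uparrow\infty$ so that $Y^{n_k}$ is within weak distance $1/k$ of $y_k$ with probability at least $e^{-n_k(c+1/k)}$. Apply Proposition 2.2 with a family $\mathcal G$ that determines weak convergence. It gives a subsequence of $y_k$ converging in $\mathcal K_c$. Thus $\mathcal K_c$ is compact.

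*Upper bound.* Suppose that $\limsup n^{-1}\log\mathbf P_x\{Y^n\in A\}=-c>-\infty$. For finite $\mathcal G$, let $\pi_{\mathcal G}(\phi,\Gamma)=(\phi,(\Gamma(g))_{g\in\mathcal G})$. The closed sets $\mathcal K_c\cap\pi_{\mathcal G}^{-1}(\overline{\pi_{\mathcal G}A})$ decrease as $\mathcal G$ grows, and they are nonempty by Proposition 2.2. By compactness their intersection $\mathcal K_c\cap\bar A$ is nonempty.

*Lower bound.* Let $O$ be a basic open neighborhood of $y$, with $J_x(y)<c$. Some weakly closed ball $F$ about $y$ misses the compact set $\mathcal K_c\setminus O$. The upper bound gives $F\setminus O$ probability at most $e^{-n(c+o(1))}$. Proposition 2.3 gives $F$ probability at least $e^{-n(J_x(y)+o(1))}$. Subtracting proves the bound for $O$.

*Contraction.* It remains to show that $\inf_\Gamma J_x(\phi,\Gamma)=I_x(\phi)$. The inequality $\ge$ is immediate. For the converse, $H$ is Borel and the constraints defining $L_C$ form a Borel set of triples $(x,\beta,\gamma)$. The infimum of a Borel function over the sections of a Borel set is universally measurable and has universally measurable $\varepsilon$-minimizers [1, Propositions 7.47 and 7.50]. Evaluate such minimizers along $(\phi,\dot\phi/a)$ and a nearly optimal itinerary, and modify them on a null set of times. This gives a flow with $J_x(\phi,\Gamma)\le I_x(\phi)+2\varepsilon$.

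(b) There are $\varepsilon,c>0$ and $A_k\downarrow\emptyset$ such that the events $E_{n,k}=\{N_n(A_k)\ge\varepsilon\}$ satisfy $\limsup_nn^{-1}\log\mathbf P^0(E_{n,k})>-c$ for all $k$. Put
$$v_k(x)=-\limsup_nn^{-1}\log\mathbf P_x(E_{n,k}).$$
The closed sets $\{\Gamma(1_{A_k}(\xi))\ge\varepsilon\}$ decrease to $\emptyset$, so a large deviation principle would force $v_k(x)\uparrow\infty$.

Under E, Lemma A.2(a) lets us discard an event of $\mathbf P^0$-probability at most $e^{-n(c+1)}$ so that $\Gamma^n(G_1)$ is bounded. Gronwall's inequality then keeps $X^n$ in a fixed ball $\mathbb B_r$. Discard a second such event so that $\Gamma^n(W_r)\le M$. By (1.5), $v_k(x)\le c+M$ for all $k$.

Under V, Jensen's inequality gives
$$-\log\mathbf P_x(E_{n,k})\le-\log\mathbf P^0(E_{n,k})+\mathbf E^0\Big[\sum_{j<n}\ell^-(X_j^n,Z_j,Z_{j+1})\,\Big|\,E_{n,k}\Big].$$
Integrate over $x\in\mathbb B_r$ and use (5.1) below with $u=0$. Fatou's lemma, along a subsequence on which $\mathbf P^0(E_{n,k})\ge e^{-nc}$, bounds $\int_{\mathbb B_r}v_k$ uniformly in $k$. Hence $\sup_kv_k<\infty$ almost everywhere. ∎

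## 3. Proof of the upper bound.

We prove Proposition 2.2. First we shrink $E_n$ until the walk and the times at which the noise enters absorbing sets are nearly deterministic. Then we condition on $E_n$ and pass to the limit in the mean flow.

*Step 1: Shrinking the events.* For each pair of classes with $C\not\preceq C'$, choose an absorbing set $F_{C,C'}$ that contains $C$ and misses $C'$. Add to $\mathcal G$ the functions $1_{[0,s]}(t)1_{F_{C,C'}}(\xi)$ with $s$ rational.

By Lemma A.2(a), we may assume that $\|X^n\|_\infty\le r$ and $\Gamma^n(G_r)\le M$ on $E_n$. Since $\Phi_r$ is superlinear, these paths are equicontinuous. So $(X^n,(\Gamma^n(g))_{g\in\mathcal G})$ lies in a fixed compact metric space on $E_n$. Cover this space by at most $n$ balls whose radii tend to zero, and keep the most probable one. This costs a factor of at most $n$. Along a subsequence, we may therefore assume that $X^n$ converges to a deterministic path $\phi$ and each $\Gamma^n(g)$, $g\in\mathcal G$, to a constant, uniformly on $E_n$.

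*Step 2: The limiting flow.* Let $\mathbf Q_n=\mathbf P_x(\cdot|E_n)$, and let $\bar\Gamma^n$ be the mean of $\Gamma^n$ under $\mathbf Q_n$. Denote its $(\xi,\zeta)$-marginal by $\gamma_n$ and its $\xi$-marginal by $\mu_n$. By (1.5),
$$\mathbf Q_n\le e^{n(c+M+o(1))}\mathbf P^0.\tag{3.1}$$
Lemma A.4(a) now gives $\mu_n(A_n)\to0$ whenever $m(A_n)\to0$. Each $\mu_n\ll m$, so the $\mu_n$ are uniformly absolutely continuous with respect to $m$.

For bounded Borel $f$, put $\lambda_f(\xi)=\log\int e^{f(\xi,\zeta)}P(\xi,d\zeta)$. The variable $\exp\{n\Gamma^n(f-\lambda_f)\}$ has $\mathbf P^0$-mean one. By (3.1) and two applications of Jensen's inequality,
$$\gamma_n(f)-\log(\mu_n\otimes P)(e^f)\le\gamma_n(f-\lambda_f)\le c+M+o(1),$$
uniformly in $f$. The Donsker–Varadhan formula $R(\gamma\|\pi)=\sup_f\{\gamma(f)-\log\pi(e^f)\}$ [11, Lemma 1.4.3] shows that $H_0(\gamma_n)$ is bounded.

By Lemma A.3, a subsequence of $\bar\Gamma^n$ converges on all step functions to a flow $\Gamma$ whose $\xi$-marginal is absolutely continuous with respect to $m$. The constants in Step 1 are therefore the numbers $\Gamma(g)$. Truncation gives $\Gamma(G_r)\le M$.

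For bounded $u$, the integral of $1_{[0,s]}(t)(u(\zeta)-u(\xi))$ under $\Gamma^n$ is $O(1/n)$. So for a.e. $t$ the two marginals of $\Gamma_t$ agree; call them $\mu_t$.

Uniformly on $E_n$,
$$X^n(t)=x+\int_0^ta(s)\Gamma_s^n(b(\phi(s),\cdot))\,ds+o(1).$$
On $\{|b(0,\zeta)|\le N\}$ the integrand is a uniform limit of step functions. The rest contributes uniformly little for large $N$, by the bound on $G_r$. Taking means and limits gives (2.1).

*Step 3: The cost.* For a step function $g$, put
$$\Lambda(t,y,\xi)=\log\int e^{g(t,\xi,\zeta)}p(d\zeta|y,\xi).$$
For $u\in[0,1)$ and $t_j=(j+u)/n$, the exponential of
$$\sum_{j<n}\big[g(t_j,Z_j,Z_{j+1})-\Lambda(t_j,X_j^n,Z_j)\big]$$
has $\mathbf P_x$-mean one. So the $\mathbf Q_n$-mean of this sum is at most $-\log\mathbf P_x(E_n)$.

Let $\omega_\delta(\xi)$ be the supremum of $\|p(\cdot|y,\xi)-p(\cdot|y',\xi)\|_{TV}$ over $y,y'\in\mathbb B_r$ with $|y-y'|\le\delta$. It is bounded and Borel, and it decreases to zero as $\delta\downarrow0$ by Scheffé's lemma. Moving $y$ by at most $\delta$ changes $\Lambda$ by at most $e^{2\|g\|_\infty}\omega_\delta(\xi)$.

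Choose a piecewise constant path $\psi$ in $\mathbb B_r$ within $\delta/2$ of $\phi$. Integrate over $u$, replace $X_j^n$ by $\psi(t_j)$, let $n\to\infty$, and replace $\psi$ by $\phi$. The result is
$$\Gamma\big(g-\Lambda(t,\phi(t),\xi)\big)\le c+2e^{2\|g\|_\infty}\Gamma(\omega_\delta).$$
Let $\delta\downarrow0$ and set $\Theta=dt\,\mu_t(d\xi)\,p(d\zeta|\phi(t),\xi)$. Jensen's inequality gives $\Gamma(g)-\log\Theta(e^g)\le c$. Step functions suffice in the Donsker–Varadhan formula, so the chain rule yields
$$\int_0^1H(\phi(t),\Gamma_t)\,dt=R(\Gamma\|\Theta)\le c .$$

*Step 4: The itinerary.* By Lemma A.2(b), $H_0(\Gamma_t)$ is integrable. For a.e. $t$, Lebesgue's differentiation theorem and convexity show that the balanced measures $h^{-1}\int_t^{t+h}\Gamma_s\,ds$ converge weakly to $\Gamma_t$ as $h\downarrow0$, with $H_0$ bounded. By Lemma A.4(b) they are uniformly absolutely continuous. Hence $\mu_t\ll m$, and by Lemma A.4(c), $\mu_t$ is carried by the union of the classes.

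For $F=F_{C,C'}$, the sequence $1_F(Z_j)$ is almost surely nondecreasing. Thus $\Gamma^n(1_{[0,s]}1_F)=(s-s_n)^+$ for a random $s_n\in[0,1]$. By Step 1, $s_n$ converges on $E_n$ to a constant $s_F$, and $\mu_t(F)=1_{\{t>s_F\}}$ for a.e. $t$.

Remove the countably many exceptional null sets of times. Suppose that $s\le t$, $\mu_s(C)>0$, and $\mu_t(C')>0$. Then $C\preceq C'$, since otherwise $\mu_s(F_{C,C'})=1$ and $\mu_t(F_{C,C'})=0$. Taking $s=t$ shows that $\mu_t$ is carried by a single class $\chi(t)$. Taking $s<t$ shows that $\chi$ is an itinerary. Hence $J_x(\phi,\Gamma)\le c$. ∎

## 4. Proof of the lower bound.

We approximate a flow by finitely many stationary pieces and join the pieces at bounded cost. Condition T is not used in this section or the next.

A *source in the class* $C$, with *period* $N$ and *cost* $H$, is a law $Q$ of a sequence $(z_j)_{j\ge0}$ with the following properties.

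- $Q$ is invariant under the shift by $N$.
- The law $\nu$ of $z_0$ satisfies $\nu\ll m$ and $\nu(C)=1$.
- For $n\in N\mathbb N$, the law of $(z_0,\dots,z_n)$ has a density with respect to the $P$-chain started from $\nu$. This density is at most $e^{nH}$ with $Q$-probability tending to one.

The *mean* of the source is the average over $0\le j<N$ of the laws of $(z_j,z_{j+1})$.

A *scheme* consists of sources $Q_1,\dots,Q_k$ in classes $C_1\preceq\dots\preceq C_k$ and durations $s_i>0$ with sum one. We write $N_i,H_i,\nu_i,\gamma_i$ for the periods, costs, initial laws, and means. The cost of the scheme is $\sum s_iH_i$. Its flow $\Gamma'$ equals $\gamma_1,\dots,\gamma_k$ on consecutive intervals of lengths $s_1,\dots,s_k$.

For a Borel function $f$ from $\mathcal S^2$ to a Euclidean space, put
$$\|\Gamma'-\Gamma\|_f=\sup_t\Big|\int_0^t(\Gamma'_s(f)-\Gamma_s(f))\,ds\Big| .$$

**LEMMA 4.1.** *Let $\Gamma$ follow an itinerary, with $\int H_0(\Gamma_t)dt<\infty$ and $\Gamma(|f|)<\infty$, and let $\eta>0$. There is a scheme of cost at most $\int H_0(\Gamma_t)dt+\eta$ with $\|\Gamma'-\Gamma\|_f\le\eta$. Moreover, $Q_i$-a.s., the averages of $f(z_j,z_{j+1})$ converge to a limit within $\eta$ of $\gamma_i(f)$.*

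*Proof.* We prove this with $3\eta$ in place of $\eta$. By antisymmetry, $[0,1]$ is, up to a null set, a countable disjoint union of intervals on which the itinerary is constant. Subdivide so that $\int_I\Gamma_t(|f|)dt\le\eta$ for each such interval $I$. Replace $\Gamma_t$ on $I$ by its average $\gamma$. By convexity this does not increase $\int H_0$.

Let $\mu$ be the marginal of $\gamma$, let $h=\log d\gamma/d(\mu\otimes P)$, and consider the stationary Markov chain with pair law $\gamma$. By Birkhoff's theorem the averages of $(f,h)$ converge. The limit is shift invariant, hence a function of $z_0$ [17, Lemma 17.1.1]. Partition $\mathcal S$ into countably many invariant sets $D$ on which this function has oscillation at most $\eta$.

The measures $\gamma^D=\gamma(\cdot|D\times\mathcal S)$ are balanced in the same class and have the same transition kernel as $\gamma$. Therefore
$$\sum_D\mu(D)\gamma^D=\gamma,\qquad\sum_D\mu(D)H_0(\gamma^D)=H_0(\gamma).$$
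The stationary chain with pair law $\gamma^D$ is a source with period $1$ and cost $H_0(\gamma^D)+2\eta$. Split $I$ into intervals of lengths $|I|\mu(D)$ carrying the measures $\gamma^D$. The integrals of $f$ and $|f|$ over each $I$ are unchanged, so the new flow is within $2\eta$ of $\Gamma$ in $\|\cdot\|_f$.

Finally, keep finitely many intervals, close the gaps, and dilate to length one. Since $|f|$ and $H_0$ are integrable, the resulting changes in $\|\cdot\|_f$ and in the cost tend to zero with the deleted length. ∎

**LEMMA 4.2.** *Given a scheme and a function $f$, there are $M<\infty$, $\kappa>0$, and, for large $n$, measures $\mathbf Q^n$ on noise paths, of mass between $\kappa$ and $1$, with the following properties.*

(a) *The path consists of $k$ phases, of lengths $n_i=N_i\lceil ns_i/N_i\rceil$. Each phase is preceded by a link of deterministic length at most $M$, on whose steps $|f|\le M$.*

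(b) *The marginal of $\mathbf Q^n$ on the $i$th phase is bounded above by $Q_i$.*

(c) $\mathbf Q^n\le\exp(\sum n_iH_i)\,\mathbf P^0$.

The proof is in Appendix B. These paths have at least $n$ steps, and $\Gamma^n$ is formed from the first $n$. Phase $i$ starts at time $n(s_1+\dots+s_{i-1})+O(1)$. So for the scheme of Lemma 4.1, (a) and (b) give $\mathbf Q^n\{\|\Gamma^n-\Gamma\|_f>3\eta\}\to0$. Using (c) and letting $\eta\downarrow0$, we obtain for every $\eta'>0$
$$\liminf_n\frac1n\log\mathbf P^0\{\|\Gamma^n-\Gamma\|_f\le\eta'\}\ge-\int_0^1H_0(\Gamma_t)\,dt.\tag{4.1}$$

For a path $\psi$, write $\ell_\psi(t,\xi,\zeta)=\ell(\psi(t),\xi,\zeta)$. If $J_x(\phi,\Gamma)<\infty$, Lemma A.2(b) gives
$$J_x(\phi,\Gamma)=\int_0^1H_0(\Gamma_t)\,dt-\Gamma(\ell_\phi),\tag{4.2}$$
with both terms finite.

*Proof of Proposition* 2.3 *under Hypothesis E.* Let $(\phi,\Gamma)\in O$ have finite cost, let $\varepsilon>0$, and put $r=\|\phi\|_\infty+2$. By Lemma A.2(b), $\Gamma(G_r)<\infty$. The function
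$$w_\delta=\sup\{|\ell(y,\cdot,\cdot)-\ell(y',\cdot,\cdot)|:y,y'\in\mathbb B_r,\ |y-y'|\le2\delta\}$$
is at most $2W_r$ and decreases to zero with $\delta$. Choose $\delta<1$ and a bounded $f_0$ such that $\Gamma(w_\delta)<\varepsilon$ and $O$ contains all pairs within $\delta$ of $(\phi,\Gamma)$ in $\|\cdot\|_\infty$ and $\|\cdot\|_{f_0}$.

Let $\psi$ and $\tilde a$ be piecewise constant and within $\eta\le\delta$ of $\phi$ and $a$. Let $f$ list $f_0$, $w_\delta$, $|b(0,\cdot)|$, and the functions $b(y,\cdot)$ and $\ell(y,\cdot,\cdot)$ for the finitely many values $y$ of $\psi$. On the event in (4.1), with $\eta'\le1$, compare both the recursion and (2.1) with the integral of $\tilde a(s)b(\psi(s),\zeta)$. The errors $e_j=|X_j^n-\phi(j/n)|$ satisfy
$$e_j\le\frac{M_1}n\sum_{i<j}e_i+M_1\eta+M_2\eta'+o(1),$$
where $M_1$ does not depend on $\psi,\tilde a$, while $M_2$ may.

Choose first $\eta$ and then $\eta'$ small. For large $n$, Gronwall's inequality shows that on this event $Y^n\in O$ and $|X^n_{\lfloor nt\rfloor}-\phi(t)|\le\delta$ for all $t$. After decreasing $\eta'$ if necessary, we also have
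$$\frac1n\sum_{j<n}\ell(X_j^n,Z_j,Z_{j+1})\ge\Gamma^n(\ell_\psi-w_\delta)\ge\Gamma(\ell_\phi)-3\varepsilon .$$
Now (1.5), (4.1), and (4.2) give the lower bound $-J_x(\phi,\Gamma)-3\varepsilon$. ∎

## 5. The case of vanishing transition densities.

Assume Hypothesis V. The last argument fails, because a single step taken close to a zero of $\tilde p$ can have arbitrarily large cost. We prescribe the law of the noise independently of the starting point $y$ and then integrate over $y$.

For a fixed noise path and $n\ge2K$, we have $|X_j^n(y)-X_j^n(y')|\ge e^{-2K}|y-y'|$. So $y\mapsto X^n_j(y)$ pushes Lebesgue measure forward to at most $e^{2Kd}$ times itself. Apply (1.3) and (1.4) on a ball containing all paths that start in $\mathbb B_r$. This gives
$$\int_{\mathbb B_r}\big(\ell^-(X_j^n(y),Z_j,Z_{j+1})-u\big)^+dy\le Me^{-\alpha u},\qquad u\ge0,\tag{5.1}$$
with $M,\alpha$ independent of $n$, $j$, and the noise path.

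This bound is summable in $n$ when $u$ is a large multiple of $\log n$. To control smaller values of $\ell^-$ we need a polynomial rate of averaging, which the ergodic theorem does not supply. Call a source *renewing* if its blocks $(z_{iN},\dots,z_{(i+1)N})$, $i\ge0$, form a $1$-dependent sequence.

**LEMMA 5.1.** *Under Hypothesis V, the sources in Lemma 4.1 can be taken renewing.*

*Proof.* Let $\gamma=\mu\otimes q$ be balanced with $H_0(\gamma)<\infty$. Then $\gamma\ll\mu\otimes\vartheta$, and its second marginal is $\mu$, so $\gamma\ll\mu\otimes\mu$. The $\sigma$-field of invariant sets is purely atomic. Indeed, cutting a nonatomic part into small invariant sets $D_i$ would produce sets $\bigcup D_i\times D_i$ of fixed positive $\gamma$-measure and arbitrarily small $\mu\otimes\mu$-measure. We may therefore choose the pieces in Lemma 4.1 ergodic.

Fix such a piece $\gamma=\mu\otimes q$, with stationary law $Q$, and choose a version of $q$ with $q(\xi,\cdot)\ll\mu$ for all $\xi$. The set where the density of $\sum_{j\ge1}2^{-j}q^j(\xi,\cdot)$ is positive is invariant, so it has full measure. Thus $q$ is $\mu$-irreducible. The small set theorem [17, Theorem 5.2.1] gives a set $D$ with $\mu(D)>0$, an integer $l$, and $c_0>0$ such that $q^l(\xi,\cdot)\ge c_0\mu(\cdot\cap D)$ for $\xi\in D$. Hence
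$$q^N(\xi,\cdot)\ge c_0^2\,Q\{z_0\in D,\ z_{N-2l}\in D\}\,\mu(\cdot\cap D),\qquad\xi\in D .$$
By ergodicity, the probability on the right exceeds $\mu(D)^2/2$ for infinitely many $N$. For these $N$, the measure $\nu=\mu(\cdot|D)$ satisfies $\nu\le M_0q^N(\xi,\cdot)$ for $\xi\in D$, with $M_0$ independent of $N$.

Let $z_0,z_N,z_{2N},\dots$ be independent with law $\nu$, and fill the gaps with conditionally independent $q$-bridges. The blocks are $1$-dependent, and the law of each is at most $(M_0/\mu(D))Q$. Let $\gamma^{(N)}$ be the mean pair law. The $L^1$ ergodic theorem under $Q$ gives $\gamma^{(N)}(g)\to\gamma(g)$ for every $g\in L^1(\gamma)$, in particular for $f$ and $h$.

Over $n\in N\mathbb N$ steps, the density of the new law with respect to the $P$-chain started from $\nu$ is at most $M_0^{n/N}\exp\sum_jh(z_j,z_{j+1})$. By the law of large numbers, the new law is a source with any cost exceeding $\gamma^{(N)}(h)+N^{-1}\log M_0$, and its averages of $f$ converge to $\gamma^{(N)}(f)$. Take $N$ large. ∎

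**LEMMA 5.2.** *Fix a scheme of renewing sources, with flow $\Gamma'$ and cost $H'$. Let $\phi_y$ solve (2.1) with flow $\Gamma'$ and initial point $y$. For almost every $y$ and every weakly open $O\ni(\phi_y,\Gamma')$,*
$$\liminf_n\frac1n\log\mathbf P_y\{Y^n\in O\}\ge\Gamma'(\ell_{\phi_y})-H'.$$

*Proof.* Take $\mathbf Q^n$ from Lemma 4.2 with $f=0$. These measures do not depend on $y$. It suffices to consider $y\in\mathbb B_r$ with $\Gamma'(\ell^-_{\phi_y})<\infty$. Write $\ell_j=\ell(X_j^n,Z_j,Z_{j+1})$ and $u_n=(2/\alpha)\log n$. By (5.1), the quantities
$$T_n(y)=\int\frac1n\sum_{j<n}(\ell_j^--u_n)^+\,d\mathbf Q^n$$
have summable integrals over $\mathbb B_r$. So $T_n(y)\to0$ for almost every $y$. Fix such a $y$.

Cut $[0,1]$ into intervals of length about $n^{-1/2}$ and freeze $\phi_y$ on each. The boundedly many intervals that meet a link or a change of source have total length $O(n^{-1/2})$. On any other interval, the integral of the frozen drift against $\Gamma^n-\Gamma'$ is, up to $O(1/n)$, equal to $1/n$ times a sum of $O(n^{1/2})$ bounded vectors. These vectors are centered and $1$-dependent under the relevant $Q_i$. By Lemma 4.2(b), the integral has $L^1(\mathbf Q^n)$ norm $O(n^{-3/4})$. Summing and applying Gronwall's inequality, we get
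$$\int\|X^n-\phi_y\|_\infty\,d\mathbf Q^n=O(n^{-1/4}).$$
Hence the complement of
$$F_n=\{|X^n_{\lfloor nt\rfloor}-\phi_y(t)|\le n^{-1/5}\text{ for all }t\}$$
has vanishing mass. In the same way, $\Gamma^n(g)\to\Gamma'(g)$ in $\mathbf Q^n$-measure for each step function $g$. In particular $\mathbf Q^n\{Y^n\notin O\}\to0$.

On $F_n$, with $j=\lfloor nt\rfloor$, abbreviate $\ell_*=\ell_{\phi_y}(t,Z_j,Z_{j+1})$. By (1.2) and (1.4), $|e^{\ell_j}-e^{\ell_*}|=O(n^{-\alpha/5})$. If $e^{\ell_*}\ge n^{-\alpha/10}$, then $\ell_j^-\le\ell_*^-+1$ for large $n$. Otherwise $u_n\le20\alpha^{-2}\ell_*^-$. In both cases
$$\ell_j^-\wedge u_n\le20\alpha^{-2}\ell_*^-+1.\tag{5.2}$$

Outside a set of times of length $O(1/n)$, the marginal of $(Z_j,Z_{j+1})$ under $\mathbf Q^n$ is at most $\bar N\Gamma'_t$, where $\bar N=\max N_i$. The exceptional times contribute $O(u_n/n)$ to the average of $\ell_j^-\wedge u_n$. Combining this with (5.2) and $T_n(y)\to0$ gives
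$$\limsup_n\int_{F_n}\frac1n\sum_{j<n}(\ell_j^--u)^+d\mathbf Q^n\le\bar N\,\Gamma'\big((20\alpha^{-2}\ell^-_{\phi_y}+1-u)^+\big).\tag{5.3}$$
The right side tends to zero as $u\to\infty$.

Now write $\ell=\ell\vee(-u)-(\ell^--u)^+$. The first term is bounded and equicontinuous in the position. Its average along the path therefore converges in $\mathbf Q^n$-measure to $\Gamma'(\ell_{\phi_y}\vee(-u))\ge\Gamma'(\ell_{\phi_y})$. Given $\varepsilon>0$, take $u$ large and apply Markov's inequality to (5.3). For large $n$, the event
$$\Big\{Y^n\in O,\quad\frac1n\sum_{j<n}\ell_j\ge\Gamma'(\ell_{\phi_y})-\varepsilon\Big\}$$
has $\mathbf Q^n$-mass at least $\kappa/2$. Lemma 4.2(c) and (1.5) finish the proof. ∎

The null set in Lemma 5.2 depends on the scheme, and the scheme we need depends on the starting point. A density argument breaks this circle.

*Proof of Proposition* 2.3 *under Hypothesis V.* Let $O$ range over a countable base of the weak topology, and define the Borel functions
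$$v_O(y)=-\liminf_nn^{-1}\log\mathbf P_y\{Y^n\in O\}.$$
We claim the following for every $x$: if $(\phi,\Gamma)\in O$ and $J_x(\phi,\Gamma)<c$, then $v_O\le c$ on at least half of $\mathbb B(x,\delta)$ for all small $\delta$.

The claim suffices. Almost every $x$ is a density point of each of the countably many sets $\{v_O>c\}$, $c\in\mathbb Q$, to which it belongs. For such $x$, the claim gives $v_O(x)\le\inf_OJ_x$.

To prove the claim, fix $\varepsilon>0$ with $J_x(\phi,\Gamma)+3\varepsilon<c$, and put $L=e^K+2$. For $\delta\le1$, choose a piecewise constant path $\psi$ within $\delta$ of $\phi$, and let $B_t=\mathbb B(\psi(t),L\delta)$. These balls lie in a fixed $\mathbb B_r$. Define
$$\bar\ell(t,\xi,\zeta)=\sup_{z\in B_t}\ell(z,\xi,\zeta),\qquad e_\delta(t,\xi,\zeta)=\frac1{|B_t|}\int_{B_t}\big(\bar\ell(t,\xi,\zeta)-\ell(z,\xi,\zeta)\big)dz .$$
By (1.4), $\bar\ell$ is bounded, and by (1.3), $0\le e_\delta\le K_r/\alpha$. So both are step functions. Also $\bar\ell\ge\ell_\phi$. By continuity, $e_\delta\to0$ as $\delta\downarrow0$ wherever $\ell_\phi>-\infty$, which is $\Gamma$-a.e. Thus $\Gamma(e_\delta)\to0$.

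For each $\delta$, Lemma 5.1 provides a renewing scheme whose flow $\Gamma'$ is within weak distance $\delta$ of $\Gamma$ and which satisfies
$$H'\le\int H_0(\Gamma_t)dt+\varepsilon,\quad\Gamma'(\bar\ell)\ge\Gamma(\bar\ell)-\varepsilon,\quad\Gamma'(e_\delta)\le\Gamma(e_\delta)+\delta,\quad\|\phi_x-\phi\|_\infty\le\delta .$$
For the last inequality, approximate $b(\phi(t),\zeta)$ uniformly by a step function and use Gronwall's inequality.

For $y\in\mathbb B(x,\delta)$ we then have $\phi_y(t)\in B_t$, and $(\phi_y,\Gamma')\in O$ if $\delta$ is small. Since $|\phi_y(t)-\phi_{y'}(t)|\ge e^{-K}|y-y'|$, Fubini's theorem gives
$$\frac1{|\mathbb B(x,\delta)|}\int_{\mathbb B(x,\delta)}\Gamma'(\bar\ell-\ell_{\phi_y})\,dy\le(Le^K)^d\,\Gamma'(e_\delta)\le\frac\varepsilon2$$
for small $\delta$. The integrand is nonnegative. Hence, on at least half of the ball,
$$\Gamma'(\ell_{\phi_y})\ge\Gamma'(\bar\ell)-\varepsilon\ge\Gamma(\ell_\phi)-2\varepsilon .$$
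For almost every such $y$, Lemma 5.2 and (4.2) give $v_O(y)\le J_x(\phi,\Gamma)+3\varepsilon<c$. ∎

## 6. Verifying the hypotheses, and their limits.

**PROPOSITION 6.1.** *Suppose that $Pe^U\le e^{M+U-\Psi}$ for a constant $M$ and finite Borel functions $U,\Psi\ge0$. Suppose also that for each $\lambda$ there is $l\geq1$ such that $\sup_{\Psi(\xi)\le\lambda}P^l(\xi,A_k)\to0$ whenever $A_k\downarrow\emptyset$. Then T holds. In particular, T holds if $P$ has a bounded density with respect to a probability measure.*

*Proof.* We have $\mathbf E^0\exp\sum_{j<n}\Psi(Z_j)\le e^{Mn+U(\xi_0)}$. So the probability that $\Psi(Z_j)>\lambda$ for at least $\varepsilon n/3$ indices $j<n$ is at most $e^{U(\xi_0)+n(M-\lambda\varepsilon/3)}$.

Let $\delta_k$ be the supremum in the statement. If at least $\varepsilon n/3$ indices $j<n$ satisfy both $\Psi(Z_j)\le\lambda$ and $Z_{j+l}\in A_k$, then at least $\varepsilon n/(3l)$ of them lie in one residue class modulo $l$. By the Markov property, this has probability at most $2^n\delta_k^{\varepsilon n/(3l)}$. For large $n$, the two events cover $\{N_n(A_k)\ge\varepsilon\}$. Let $n$, $k$, and $\lambda$ tend to infinity in that order. For the last assertion take $U=\Psi=0$. ∎

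*Autoregressive noise.* Let
$$Z_{j+1}=F(X_j^n,Z_j)+\sigma(X_j^n,Z_j)\nu_{j+1},$$
with independent standard Gaussian vectors $\nu_j$. Assume that $F$ and $\sigma$ are Borel and continuous in $x$, that $\sigma\sigma^T$ is bounded and uniformly elliptic, and that
$$|F(x,\xi)|\le\rho|\xi|+M,\qquad|b(0,\zeta)|\le M(1+|\zeta|^q),\qquad\rho<1,\quad0<q<2 .$$
Take $\Phi_r(u)=u^{2/q}$. Both functions in E(b) are at most a multiple of $1+|\xi|^2+|\zeta|^2$. For $\rho'\in(\rho^2,1)$ and small $u$,
$$\int e^{u|\zeta|^2}p(d\zeta|x,\xi)\le M'e^{u\rho'|\xi|^2}.$$
So E and T hold, with $U$ and $\Psi$ small multiples of $|\xi|^2$. As soon as the kernel depends on $x$, the ratios of its densities are unbounded, which is excluded in [2] and [13].

*The setting of* [13]. Assumptions (A.1)–(A.6) there imply E and T, provided that the Lipschitz constant in (A.1) is uniform in the noise variable. Indeed, $W_r$ is bounded and the drift has all exponential moments uniformly, which gives E. Proposition 6.1 applies with $U=\Psi=|\xi|$ and $l=1$, by Scheffé's lemma and Dini's theorem. The transitivity assumption (A.5) is not needed.

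*Analytic densities.* Suppose that all the functions $x\mapsto\tilde p^x(\xi,\zeta)$ lie in one finite dimensional space of real analytic functions on $\mathbb R^d$. By [16, Proposition 3.4], every point has a neighborhood on whose balls (1.3) holds for $|f|$, uniformly over $f$ in that space. By compactness, (1.3) holds on all balls of radius at most some $\rho_0$ centered in $\mathbb B_r$.

The suprema of $|f|$ over such balls of radius $\rho_0$ are uniformly equivalent norms on the space. A covering argument then extends (1.3) to all balls in $\mathbb B_r$. Equivalence of norms also gives (1.2). This justifies Remark (2).

*Exceptional starting points.* Let $d=1$, $\mathcal S=\{0,1\}$, $b=\zeta$, $a_j^n=1$, and $p(\{1\}|y,\xi)=\pi(y)$. Condition T holds for any kernel on this space.

**PROPOSITION 6.2.** (a) *If $\pi(y)=y^2/(1+y^2)$, then V holds, but $X^n$ satisfies no large deviation principle for any rational $x\in(-1,0)$.*

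(b) *If $\pi$ is the $C^\infty$ function $\frac12\exp(-|y|^{-2/3})$, with $\pi(0)=0$, then every part of V except (1.3) holds, but $X^n$ satisfies no large deviation principle for any $x\in(-1,0)$.*

Part (b) adapts a classical example on the divergence of Riemann sums [18].

*Proof.* Let $O=\{\phi:\phi(1)>(1+x)/2\}$. For large $n$, a path in $O$ must jump from the point of $x+n^{-1}\mathbb Z$ nearest to $0$. In (a) this point is $0$ for infinitely many $n$, and then $\mathbf P_x\{X^n\in O\}=0$. In (b), Dirichlet's approximation theorem puts it within $n^{-2}$ of $0$ for infinitely many $n$, and then $\mathbf P_x\{X^n\in O\}\le ne^{-n^{4/3}}$. A rate function would thus be infinite on $O$.

Put $\delta=\frac12\operatorname{dist}(x,\mathbb Z)$. Of any two consecutive integers $n$, at least one satisfies $\operatorname{dist}(nx,\mathbb Z)\ge\delta$. For these $n$, in both cases, $\sum_{j<n}|\log\pi(x+j/n)|=O(n)$. So the single path $t\mapsto x+t$, which lies in $O$, has probability at least $e^{-O(n)}$ along a subsequence. This contradicts the upper bound. ∎

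## Appendix A. Properties of the classes and of the entropy costs.

Hypothesis E or V is in force throughout.

**LEMMA A.1.** *The relation $\preceq$ is a partial order. If $C\preceq C'$, $A\subset C'$, and $m(A)>0$, then $\sum_{k\ge0}P^k(\xi,A)>0$ for $m$-a.e. $\xi\in C$.*

*Proof.* Reflexivity and transitivity are clear. The sets in $\mathcal A$ that contain both or neither of two classes form a $\sigma$-field. If it includes all absorbing sets, it is $\mathcal A$, and the classes coincide. This proves antisymmetry.

The set $F=\{\xi:\sum_{k\geq0}P^k(\xi,A)=0\}$ is absorbing and misses $A$. It does not contain $C'$, so it does not contain $C$. Since $C$ is an atom, $m(F\cap C)=0$. ∎

**LEMMA A.2.** (a) *Given $x$ and $c$, there is $r$ such that $\mathbf P_x\{\|X^n\|_\infty>r\}\le e^{-nc}$ for large $n$. Given also any $r\geq1$, there is $M$ such that, for large $n$,*
$$\mathbf P_x\{\|X^n\|_\infty\le r,\ \Gamma^n(G_r)>M\}\le e^{-nc},\qquad\mathbf P^0\{\Gamma^n(G_r)>M\}\le e^{-nc}.$$

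(b) *If $\gamma$ has equal marginals, $|y|\le r$, and $H(y,\gamma)<\infty$, then $H(y,\gamma)=H_0(\gamma)-\gamma(\ell(y,\cdot,\cdot))$. Moreover, for a constant $M_r$,*
$$\gamma(G_r)+\gamma(|\ell(y,\cdot,\cdot)|)+H_0(\gamma)\le M_r(1+H(y,\gamma)).$$

*Proof.* (a) By (1.1), the process
$$\exp\Big\{\theta\sum_{i<j}g(X_i^n,Z_i,Z_{i+1})+U(Z_j)-Mj\Big\},$$
stopped when the walk leaves $\Delta$, is a supermartingale. Apply Markov's inequality, first with $g=|b|/(1+|x|)$ and then with $g=G_r$. In the first case, note that the increments of $\log(1+|X_j^n|)$ are at most $a_j^ng/n$. For $\mathbf P^0$, use (1.1) at $x=0$ under E; under V, $G_r$ is bounded.

(b) Put $D=U(\zeta)-U(\xi)$ and $g=\theta G_r+D$. By (1.1) and the entropy inequality, $g^+\in L^1(\gamma)$ and $\gamma(g)\le M+H(y,\gamma)$. In particular $D^+\in L^1(\gamma)$.

The functions $U(\zeta)\wedge N-U(\xi)\wedge N$ have $\gamma$-mean zero, and their positive and negative parts increase to those of $D$. So $D$ is integrable with mean zero, and $\theta\gamma(G_r)\le M+H(y,\gamma)$.

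Next, $\gamma$-a.e.,
$$\log\frac{d\gamma}{d(\mu\otimes P)}=\log\frac{d\gamma}{d(\mu\otimes p(\cdot|y,\cdot))}+\ell(y,\cdot,\cdot).$$
Integrate, and use $\ell\le W_r$ and $H_0\ge0$ to obtain the remaining assertions. ∎

A family of measures is *uniformly absolutely continuous* (u.a.c.) with respect to $\pi$ if its members give uniformly small mass to sets of small $\pi$-measure. On a Polish space, such a family is tight when $\pi$ is finite. Its weak closure is u.a.c., by outer regularity and the portmanteau theorem.

**LEMMA A.3.** (a) *If $H_0$ is bounded on a family of measures whose first marginals are u.a.c. with respect to $m$, then the family is u.a.c. with respect to $m\otimes P$.*

(b) *A family of flows whose $(\xi,\zeta)$-marginals are u.a.c. with respect to $m\otimes P$ is tight. Every weakly convergent sequence in it converges on all step functions.*

*Proof.* (a) The measures $\mu\otimes P$ have the uniformly integrable densities $d\mu/dm$ with respect to $m\otimes P$. The entropy inequality gives
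$$\gamma(D)\log\frac1{(\mu\otimes P)(D)}\le H_0(\gamma)+\log2,$$
and the assertion follows.

(b) Tightness is clear. For $1_I(t)f(\xi,\zeta)$ with $f$ bounded and continuous, convergence holds because the time marginal is Lebesgue measure. By the theorems of Lusin and Tietze, a bounded Borel $f$ agrees with a continuous function of no larger supremum norm outside a set of arbitrarily small $m\otimes P$-measure. ∎

**LEMMA A.4.** *Assume Condition T.*

(a) *If $m(A_n)\to0$ and $\varepsilon>0$, then $n^{-1}\log\mathbf P^0\{N_n(A_n)\ge\varepsilon\}\to-\infty$.*

(b) *For each $c$, the balanced measures with $H_0\le c$ are u.a.c. with respect to $m\otimes P$.*

(c) *The marginal of a balanced measure with $H_0<\infty$ is carried by the union of the classes.*

*Proof.* (a) Otherwise there is a subsequence $n_i$ along which the probabilities exceed $e^{-cn_i}$ and $\sum m(A_{n_i})<\infty$. The set $\limsup A_{n_i}$ is $m$-null, so the reference chain almost surely never visits it. The sets $\bigcup_{i\ge k}A_{n_i}\setminus\limsup A_{n_i}$ then violate T.

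(b) Let $\gamma$ be balanced with $H_0(\gamma)\le c$, and suppose that $\mu(A)>4\varepsilon$. Let $Q$ be the stationary chain with pair law $\gamma$, and let $h=\log d\gamma/d(\mu\otimes P)$, so that $\gamma(h^+)\le c+1$. Put $M=(c+1)/\varepsilon$. Let $E$ be the event that at least $2\varepsilon n$ of $z_0,\dots,z_{n-1}$ lie in $A$ and that $\sum_{j<n}h^+(z_j,z_{j+1})\le nM$. Markov's inequality gives $Q(E)\ge\varepsilon$. For $\mu$-a.e. $z$, the $P$-chain started at $z$ gives $E$ probability at least $e^{-nM}Q(E|z_0=z)$.

Since $\mu\ll m$, the measure $\mu\wedge k\sum_{i\le k}P^i(\xi_0,\cdot)$ has mass at least $1-\varepsilon/2$ for some $k$. Therefore
$$k\sum_{i\le k}\mathbf P^0\{(Z_i,\dots,Z_{i+n})\in E\}\ge\tfrac12\varepsilon e^{-nM}.$$
For $n\ge k/\varepsilon$, each event on the left implies $N_n(A)\ge\varepsilon$. Thus
$$\liminf_nn^{-1}\log\mathbf P^0\{N_n(A)\ge\varepsilon\}\ge-M .$$
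As $M$ depends only on $c$ and $\varepsilon$, part (a) bounds $m(A)$ away from zero in terms of $c$ and $\varepsilon$. So the marginals are u.a.c., and Lemma A.3(a) applies.

(c) For absorbing $F$ we have $\gamma(F\times F^c)=0$. Equality of the marginals gives $\gamma(F^c\times F)=0$. Hence $1_D(\xi)=1_D(\zeta)$ $\gamma$-a.e. for every $D\in\mathcal A$, and $\gamma^D=\gamma(\cdot|D\times\mathcal S)$ is balanced whenever $\mu(D)>0$.

Suppose that the complement $S_0$ of the classes has $\mu(S_0)>0$. It has finite partitions into sets of $\mathcal A$ of arbitrarily small $m$-measure. In each partition, some set $D$ satisfies $H_0(\gamma^D)\le H_0(\gamma)/\mu(S_0)$. Since $\gamma^D(D\times\mathcal S)=1$, this contradicts (b). ∎

## Appendix B. Joining the phases of a scheme.

We prove Lemma 4.2. Put $\nu_0=\delta_{\xi_0}$ and $P_M(\xi,d\zeta)=1_{\{|f(\xi,\zeta)|\le M\}}P(\xi,d\zeta)$.

*Claim.* Given $i\ge1$ and $\kappa>0$, there are an integer $M$ and $\kappa'>0$ with the following property. For every measure $\rho\le\nu_{i-1}$ of mass at least $\kappa$, there is $l\le M$ such that $\rho P_M^l\wedge\nu_i$ has mass at least $\kappa'$.

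Let $A=\{d\nu_i/dm>0\}$. The functions $u_M=\sum_{l\le M}P_M^l(\cdot,A)$ increase to a limit that is positive $\nu_{i-1}$-a.e. This follows from Lemma A.1 if $i>1$, and from the definition of $m$ if $i=1$. Choose $M$ with $\nu_{i-1}\{u_M<1/M\}\le\kappa/2$. Then for each $\rho$, some $l\le M$ satisfies
$$\rho P_M^l(A)\ge\kappa_1:=\frac{\kappa}{2M(M+1)} .$$

The finite measure $\sigma=\sum_{l\le M}\nu_{i-1}P^l$ dominates $\rho P_M^l$. It is absolutely continuous with respect to $m$, because $mP\le2m$. Choose $M'\ge1$ and $A'\subset A$, independently of $\rho$, such that $\sigma\le M'\nu_i$ on $A'$ and $\sigma(A\setminus A')\le\kappa_1/2$. On $A'$ we have $\rho P_M^l\wedge\nu_i\ge\rho P_M^l/M'$. The claim follows with $\kappa'=\kappa_1/(2M')$.

We now build $\mathbf Q^n$ by induction. Suppose it has been defined up to the end of phase $i-1$, with endpoint marginal $\rho\le\nu_{i-1}$ of mass at least a constant $\kappa$ independent of $n$. Extend it in three steps.

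1. Run $P_M$ for $l$ steps, with $l$ given by the claim.
2. Multiply by the function of the endpoint, with values in $[0,1]$, that reduces the endpoint marginal to $\rho P_M^l\wedge\nu_i$.
3. Run $Q_i(\cdot|z_0)$ for $n_i$ steps, restricted to the event on which its density with respect to the $P$-chain is at most $e^{n_iH_i}$.

The marginal of the new phase is at most $Q_i$, so the restriction in step 3 removes mass $o(1)$. The remaining mass is at least $\kappa'/2$ for large $n$. Since $N_i$ divides $n_i$, the new endpoint marginal is at most $\nu_i$, and the induction continues.

Later extensions use kernels of mass at most one, so they preserve the bounds on earlier phases. This proves (a) and (b). The density with respect to $\mathbf P^0$ gains a factor of at most $e^{n_iH_i}$ at stage $i$, which proves (c). ∎

## REFERENCES

[1] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

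[2] M. Boué, D. Hernández-Hernández, and R. S. Ellis, *Large deviations for a random walk model with state-dependent noise*, SIAM J. Control Optim., 42 (2003), pp. 810–838.

[3] A. Budhiraja, P. Dupuis, and A. Ganguly, *Large deviations for small noise diffusions in a fast Markovian environment*, arXiv:1705.02948.

[4] I. Csiszár, *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab., 12 (1984), pp. 768–793.

[5] L. Daures, *Large deviations for possibly reducible Markov chains on discrete state spaces*, arXiv:2507.11166.

[6] L. Daures, *Large deviations for non-irreducible Markov chains on Euclidean spaces*, arXiv:2604.21663.

[7] A. de Acosta, *Large deviations for empirical measures of Markov chains*, J. Theoret. Probab., 3 (1990), pp. 395–431.

[8] J.-F. Delmas, K. Lefki, and P.-A. Zitt, *Atoms and associated spectral properties for positive operators on $L^p$*, arXiv:2310.15616.

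[9] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.

[10] P. Dupuis, *Large deviations analysis of some recursive algorithms with state dependent noise*, Ann. Probab., 16 (1988), pp. 1509–1536.

[11] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, John Wiley, New York, 1997.

[12] A. Faggionato, D. Gabrielli, and M. Ribezzi Crivellari, *Averaging and large deviation principles for fully-coupled piecewise deterministic Markov processes and applications to molecular motors*, arXiv:0808.1910.

[13] H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu, *A weak convergence approach to large deviations for stochastic approximations*, arXiv:2502.02529.

[14] Y. Jiang and L. Wu, *Large deviations for empirical measures of not necessarily irreducible countable Markov chains with arbitrary initial measures*, Acta Math. Sin. (Engl. Ser.), 21 (2005), pp. 1377–1390.

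[15] Y. Kifer, *Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging*, Mem. Amer. Math. Soc., 201 (2009); arXiv:0710.2405.

[16] D. Y. Kleinbock and G. A. Margulis, *Flows on homogeneous spaces and Diophantine approximation on manifolds*, Ann. of Math., 148 (1998), pp. 339–360.

[17] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer-Verlag, London, 1993.

[18] H. D. Ursell, *On the behaviour of a certain sequence of functions derived from a given one*, J. London Math. Soc., 12 (1937), pp. 229–232.

[19] L. Wu, *Uniformly integrable operators and large deviations for Markov processes*, J. Funct. Anal., 172 (2000), pp. 301–376.
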